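# When more samples hurt

Claude

*Autonomous unpublished manuscript*

## On no free lunches and the accuracy-monotonicity trade-off in inverse problems

**Abstract.** Learned reconstruction methods can return a worse image when they are given more samples. This is usually attributed to the way they are trained. We ask whether any accurate method can avoid it. Call a family of reconstruction maps, one for each sampling pattern, *monotone* if adding noiseless samples never increases the error on any image in the model class. We show the following. (i) The standard compressed sensing error bound is incompatible with monotonicity. (ii) In dimension $N$, monotonicity can cost a factor of order $N^{1/4}$ in worst-case accuracy, and it never costs more. (iii) With $m$ random Fourier or Walsh samples, the best monotone rate on the $\ell^1$-ball is $m^{-1/3}$ instead of $m^{-1/2}$, up to logarithms. We also find the exponent for every $\ell^p$-ball with $0<p\le1$, and the sharp trade-off when the error may increase by a prescribed factor. The lower bounds hold for arbitrary maps and are caused by details in the kernel of the sampling operator.

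**Keywords:** inverse problems, compressed sensing, optimal recovery, sampling patterns, no free lunch theorems

**Mathematics Subject Classification:** 65R32, 94A08, 94A12, 41A46

## 1 Introduction

Most imaging devices let the operator decide how much data to collect. A Magnetic Resonance Imaging (MRI) scan, for example, can be run with many different sampling patterns. In practice, a reconstruction method is therefore a family of maps, one for each pattern. One would hope that paying for further samples does not make the picture worse.

### 1.1 Instability with respect to more samples

Antun, Renna, Poon, Adcock and Hansen [1] observed three kinds of instability in neural network reconstructions: sensitivity to tiny perturbations, loss of small details, and deterioration when samples are added.

Gottschling, Antun, Hansen and Adcock [10] traced phenomena of the first two kinds to the kernel of the sampling operator, and showed that they can affect arbitrary reconstruction maps. They mention the third as a point on which networks differ from standard methods, but do not analyse it. It is natural to blame a mismatch between the patterns used in training and testing, and the proposed remedies are retraining and adaptation [1, 9].

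### 1.2 This paper: the accuracy-monotonicity trade-off

We remove training from the picture and ask the following.

> Suppose that we design a separate map for every sampling pattern, with full knowledge of the model class and unlimited computation. Can the maps be nearly optimal, and also such that no image is reconstructed worse when samples are added?

The optimal *worst-case* error can only decrease when samples are added. A patient, however, cares about the error on one image. We show that the answer is no, and we determine how much accuracy must be given up.

## 2 Overview of the paper

### 2.1 Problem outline

Let $U\in\mathbb C^{N\times N}$ be unitary, with $N\ge3$. A *pattern* is a nonempty set $\Omega\subset\{1,\dots,N\}$. Its sampling operator $A_\Omega=P_\Omega U$ consists of the rows of $U$ indexed by $\Omega$.

A *method* is a family $\Psi$ of maps $\Psi_\Omega:\mathbb C^{|\Omega|}\to\mathbb C^N$, one for each pattern. No regularity is assumed. For a model class $\mathcal M\subset\mathbb C^N$ and the Euclidean norm $\|\cdot\|$, put
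$$\mathrm{err}_\Omega(x)=\|\Psi_\Omega(A_\Omega x)-x\|,\qquad \mathrm{err}_\Omega(\mathcal M)=\sup_{x\in\mathcal M}\mathrm{err}_\Omega(x).$$
The infimum of $\mathrm{err}_\Omega(\mathcal M)$ over all maps $\Psi_\Omega$ is the optimality constant of [10]. We denote it by $c_\Omega(\mathcal M)$.

**Definition 2.1.** Let $0\le\gamma\le1$. A method is *$\gamma$-monotone on $\mathcal M$* if
$$\mathrm{err}_{\Omega'}(x)^2\le(1+\gamma)\,\mathrm{err}_\Omega(x)^2\qquad\text{for all }x\in\mathcal M\text{ and all patterns }\Omega\subset\Omega'.$$
It is *monotone* if this holds with $\gamma=0$.

Monotone methods exist: zero filling, $\Psi_\Omega=A_\Omega^*$, is one. The issue is how accurate they can be.

### 2.2 Summary of main results

Formal statements are given in §4.

**Main result 2.2 (Stable recovery implies that one extra sample hurts, Theorem 4.1).** Suppose that a method satisfies the usual compressed sensing error bound whenever one sample is deleted from an undersampled pattern. Then restoring some sample increases the error on some nearly sparse image.

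**Main result 2.3 (No free lunch I: the price of monotonicity, Theorem 4.2).** Every bounded model class admits a $\gamma$-monotone method that is optimal up to a factor of order $\min\{N,1/\gamma\}^{1/4}$. This order cannot be improved.

**Main result 2.4 (No free lunch II: monotone compressed sensing is slower, Theorems 4.3 and 4.4).** For $\ell^p$-balls and random Fourier samples, monotonicity changes the exponent of the optimal rate. For $p=1$, the exponent drops from $1/2$ to $1/3$.

### 2.3 Related work

Optimal recovery [14], compressed sensing [4, 6] and instance optimality [5] bound the error for each sampling operator separately. The same is true of [10] and of the later results on optimal decoders [11] and hallucinations [12]. Sequential compressed sensing [13] compares successive reconstructions in order to decide when to stop sampling. We know of no earlier bounds on the accuracy of monotone methods.

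The closest question comes from classification. Bousquet et al. [2], following Pestov [15], showed that any learner can be modified, at a vanishing cost, so that its *expected* risk does not increase with the sample size. Our requirement concerns each image and each pair of nested patterns, and its cost is polynomial. We borrow from [2] the idea of making an estimate worse on purpose, to leave room for later mistakes.

We also use the bound of Bubeck, Klartag, Lee, Li and Sellke [3] on the movement of Steiner points of nested sets. Lemma 5.5 is a version of it for sparse vectors. Their lower bound for memoryless algorithms symmetrizes over all convex bodies, so it does not apply to sections of one fixed model class. Our lower bounds instead use the integration by parts familiar from the van Trees inequality [8].

## 3 Preliminaries

We write $\mathcal N(A)$ for the kernel of $A$, set $\langle u,v\rangle=\mathrm{Re}(v^*u)$, and interpret $1/0$ as $\infty$. Positive constants $c,C$ may change from line to line and depend only on their subscripts. For $0<p\le1$, let
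$$\mathcal B_p=\{x\in\mathbb C^N:\|x\|_{\ell^p}\le1\},\qquad \rho=\frac1p-\frac12\ge\frac12 .$$
The $\ell^1$-distance from $x$ to the $s$-sparse vectors is denoted by $\sigma_s(x)_{\ell^1}$.

We need one fact from compressed sensing [7, Theorems 12.31 and 6.12, Proposition 2.3]. Let $N\ge8$, suppose that $|U_{jk}|\le\mu/\sqrt N$ for all $j,k$, and let $\Omega$ contain at least $C\mu^2s\log^4N$ independent uniform draws from $\{1,\dots,N\}$. Then, with probability at least $3/4$, every $z\in\mathcal N(A_\Omega)$ satisfies
$$\|z\|\le C\sigma_s(z)_{\ell^1}/\sqrt s\le Cs^{-\rho}\|z\|_{\ell^p}.$$
On this event,
$$c_\Omega(\mathcal B_p)\le C_p\,s^{-\rho}.\tag{3.1}$$

## 4 Main results

The theorems of this section are proved in §5.

### 4.1 Stable recovery implies that one extra sample hurts

**Theorem 4.1.** *Let $|\Omega|\ge2$, $v\notin\mathcal N(A_\Omega)^\perp$ and $\epsilon,K>0$. Let $I=\{tv:0\le t\le1\}$ and $\mathcal M=\{x:\mathrm{dist}(x,I)\le\epsilon\}$. Suppose that a method satisfies*
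$$\mathrm{err}_{\Omega\setminus\{j\}}(x)\le K\,\mathrm{dist}(x,I)\qquad\text{for all }x\in\mathcal M,\ j\in\Omega.\tag{4.1}$$
*Then $\mathrm{err}_\Omega(x)>\mathrm{err}_{\Omega\setminus\{j\}}(x)$ for some $x\in\mathcal M$ and $j\in\Omega$.*

If $|\Omega|<N$, then $v$ can be taken $1$-sparse, and any error bound of the form $C\sigma_s(x)_{\ell^1}/\sqrt s$ implies (4.1). The theorem therefore applies to $\ell^1$-minimization whenever the matrices $A_{\Omega\setminus\{j\}}$ have the robust null space property. This is the property that protects sparse regularization from the effects described in [10].

### 4.2 No free lunch I: the price of monotonicity

**Theorem 4.2.** *Let $U$ be unitary, $0\le\gamma\le1$ and $\lambda=\min\{N,1/\gamma\}$.*

*(i) (The price is at most of order $\lambda^{1/4}$.) For every nonempty bounded $\mathcal M$ there is a method, $\gamma$-monotone on $\mathcal M$, such that*
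$$\mathrm{err}_\Omega(\mathcal M)\le\sqrt6\,\lambda^{1/4}c_\Omega(\mathcal M)\qquad\text{for every }\Omega.$$

*(ii) (This price may have to be paid.) There is a compact, convex, symmetric $\mathcal M$ such that every method that is $\gamma$-monotone on $\mathcal M$ satisfies*
$$\mathrm{err}_\Omega(\mathcal M)\ge\tfrac1{300}\,\lambda^{1/4}c_\Omega(\mathcal M)>0\qquad\text{for some }\Omega.$$

The class in (ii) is simple. When $U$ is the identity, it consists of signals that are nearly constant on blocks of three pixels.

Part (i) with $\gamma=1$ shows that accuracy never forces a *collapse* in performance. What it can force is an increase of the error by a fixed factor.

### 4.3 No free lunch II: monotone compressed sensing is slower

Let $U$ be the unitary Fourier matrix of an abelian group whose order $N$ is a power of two. This covers the Walsh–Hadamard transform and the discrete Fourier transform on dyadic grids in any dimension.

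Let the random set $\Omega$ contain each index independently with probability $m/N$. Define $\mathcal E_\gamma(m)$ as the infimum of all $\delta$ for which some method, $\gamma$-monotone on $\mathcal B_p$, satisfies
$$\mathbb P\big(\Omega\ne\emptyset\text{ and }\mathrm{err}_\Omega(\mathcal B_p)\le\delta\big)\ge\tfrac12 .\tag{4.2}$$

**Theorem 4.3.** *For $0<p\le1$, $0\le\gamma\le1$ and $1\le m\le N/8$,*
$$c_p\ \le\ \frac{\mathcal E_\gamma(m)}{m^{-\rho}\,\min\{\gamma^{-1/4},\,m^{\rho/(4\rho+1)}\}}\ \le\ C_p(\log N)^{4\rho}.$$
*In particular, up to logarithms, the best monotone rate is $m^{-4\rho^2/(4\rho+1)}$. For $p=1$ it is $m^{-1/3}$.*

Without monotonicity, the rate is $m^{-\rho}$ up to logarithms [4, 6]. Thus accuracy $\delta$ on the $\ell^1$-ball needs about $\delta^{-2}$ samples in general, but about $\delta^{-3}$ for a monotone method.

The theorem also quantifies the harm done by extra samples. Suppose that a method attains error $\alpha m^{-\rho}$ in the sense of (4.2), with $1\le\alpha<c_pm^{\rho/(4\rho+1)}$. Then adding samples multiplies its squared error on some image by at least $1+c_p\alpha^{-4}$.

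The new exponent is not an artefact of the group structure.

**Theorem 4.4.** *Let $U$ be any unitary matrix and $0<p\le1$.*

*(i) For every nonempty $\mathcal M\subset\mathcal B_p$ there is a method, monotone on $\mathcal M$, such that*
$$\mathrm{err}_\Omega(\mathcal M)\le C_p\big(c_\Omega(\mathcal M)\sqrt{\log N}\big)^{4\rho/(4\rho+1)}\qquad\text{for every }\Omega.$$

*(ii) Let $N\ge8$ and $|U_{jk}|\le\mu/\sqrt N$ for all $j,k$. Suppose that a method is monotone on $\mathcal B_p$, and that $\mathrm{err}_\Omega(\mathcal B_p)\le\delta$ for at least half of the patterns of size $\lfloor N/8\rfloor$. Then*
$$\delta\ge c_{p,\mu}N^{-4\rho^2/(4\rho+1)}.$$

By (3.1), the two parts match up to logarithms.

**Remark 4.5 (Randomized methods).** All our lower bounds hold for randomized methods, such as posterior samplers, if $\mathrm{err}$ denotes the root mean square error. Indeed, the mean square error is the squared error of the mean plus a variance that depends only on the data. By Lemma 5.3, some deterministic method has exactly the same errors.

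### 4.4 A fixed acquisition order removes the obstruction

The following is the classical Fejér property of projections. We record it because it locates the cause of the trade-off.

**Proposition 4.6.** *Let $\mathcal M$ be nonempty and bounded, and fix $\Omega_1\subset\dots\subset\Omega_J$. There are maps such that $\mathrm{err}_{\Omega_k}(\mathcal M)\le2c_{\Omega_k}(\mathcal M)$ for all $k$, and $\mathrm{err}_{\Omega_k}(x)$ is nonincreasing in $k$ for every $x\in\mathcal M$.*

*Proof.* Start from zero. At step $k$, project the previous estimate onto the closed convex hull of the images in $\mathcal M$ that match the samples on $\Omega_k$. This hull contains $x$, so the error does not increase. Its diameter is at most $2c_{\Omega_k}(\mathcal M)$. ∎

The price is thus paid because a single map $\Psi_\Omega$ must serve every order in which $\Omega$ could have been acquired.

## 5 Proofs of the main results

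### 5.1 Proof of Theorem 4.1

The basic mechanism is that a revision of the unmeasured part of an estimate is a mistake for some image with the same data. Write $\hat x_\Omega=\Psi_\Omega(A_\Omega x)$.

**Lemma 5.1.** *Let $\Omega\subset\Omega'$, let $\Pi$ be the orthogonal projection onto a subspace $Z\subset\mathcal N(A_{\Omega'})$, and let $\tau>0$. For every $x$ there is a detail $x_{\rm Det}\in Z$ with $\|x_{\rm Det}\|\le\tau$ such that $x'=x+x_{\rm Det}$ satisfies*
$$\mathrm{err}_{\Omega'}(x')^2-\mathrm{err}_\Omega(x')^2=\mathrm{err}_{\Omega'}(x)^2-\mathrm{err}_\Omega(x)^2+2\tau\|\Pi(\hat x_{\Omega'}-\hat x_\Omega)\|.$$

*Proof.* Adding $x_{\rm Det}\in Z$ changes neither reconstruction. It therefore changes the difference of squared errors by $-2\langle\hat x_{\Omega'}-\hat x_\Omega,x_{\rm Det}\rangle$. Maximize this over $\|x_{\rm Det}\|\le\tau$. ∎

*Proof of Theorem 4.1.* Suppose that $\mathrm{err}_\Omega\le\mathrm{err}_{\Omega\setminus\{j\}}$ on $\mathcal M$ for every $j\in\Omega$. Then $0$ and $v$ are recovered exactly from $\Omega$.

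Let $m=|\Omega|$, let $\Pi$ project onto $\mathcal N(A_\Omega)$, and take an integer $L\ge2\|v\|/\epsilon$. Let $j_1,\dots,j_{mL}$ run cyclically through $\Omega$, and define
$$x^0=0,\qquad x^k=x^{k-1}+\frac1L\Big(A_{\{j_k\}}^*A_{\{j_k\}}v+\frac1m\Pi v\Big).$$
Each cycle adds $v/L$. Hence $x^{mL}=v$ and $\mathrm{dist}(x^k,I)\le\|v\|/L$ for all $k$. Lemma 5.1 with $\tau=\epsilon/2$ gives
$$\epsilon\,\|\Pi(\hat x^k_\Omega-\hat x^k_{\Omega\setminus\{j\}})\|\le\mathrm{err}_{\Omega\setminus\{j\}}(x^k)^2\le K^2\|v\|^2/L^2\qquad\text{for all }j,k.$$

The images $x^{k-1}$ and $x^k$ have the same samples on $\Omega\setminus\{j_k\}$. So $\|\Pi(\hat x^k_\Omega-\hat x^{k-1}_\Omega)\|\le2K^2\|v\|^2/(\epsilon L^2)$. Summing over $k$ yields
$$\|\Pi v\|\le\frac{2mK^2\|v\|^2}{\epsilon L}.$$
Letting $L\to\infty$ gives $\Pi v=0$, a contradiction. ∎

### 5.2 Proofs of the lower bounds in Theorems 4.2 and 4.3

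We now run a similar argument in $d$ directions at once.

Let $n=d\ell$. Let $I_{ij}\subset\{1,\dots,N\}$, for $i\le d$ and $j\le\ell$, be disjoint sets, called *cells*. The sets $B_i=\bigcup_jI_{ij}$ are called *blocks*. Let $u_{ij}$ be unit vectors with $Uu_{ij}$ supported in $I_{ij}$, and put
$$v_i=\sum_ju_{ij},\qquad V=\mathrm{span}\{v_i\},\qquad W=\mathrm{span}\{u_{ij}\}.$$
For $\epsilon>0$, define
$$\mathcal K=\{v+w:\ v\in V,\ w\in W,\ \|v\|\le d^{1/4}\epsilon,\ \|w\|\le\epsilon\}.\tag{5.1}$$

Let $(S_0,S_1)$ be a random pair of subsets of $\bigcup_iB_i$ such that no cell meets both. Let $H$ be the set of pairs $(i,j)$ whose cell meets neither. For $\omega\in\{0,1\}^d$, put
$$\Omega^\omega=\bigcup_i\,(B_i\cap S_{\omega_i}).$$

**Proposition 5.2.** *Let $\Psi$ be $\gamma$-monotone on $\mathcal K$, where $\gamma d\le1$. Suppose that*
$$\mathbb E\Big[|H|\cdot\mathbf 1\{\Omega^\omega\ne\emptyset,\ \mathrm{err}_{\Omega^\omega}(\mathcal K)\le\delta\}\Big]\ge\frac n4\qquad\text{for every }\omega.\tag{5.2}$$
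*Then $\delta\ge d^{1/4}\epsilon/100$.*

*Proof.* Put $\delta'=\sqrt2\,\delta$, $h=\epsilon/\sqrt n$ and $L=\lfloor d^{1/4}\rfloor$. Call a set *good* if it contains a pattern $\Omega$ with $\mathrm{err}_\Omega(\mathcal K)\le\delta$. Supersets of good sets are good. Since $\gamma\le1$, good sets have error at most $\delta'$ on $\mathcal K$.

We fix $(S_0,S_1)$ until Step 4. Let $\Pi$ project onto $Z=\mathrm{span}\{u_{ij}:(i,j)\in H\}$, and put $z_i=\Pi v_i$. The $z_i$ are orthogonal, $\|z_i\|^2\le\ell$, and $\sum_i\|z_i\|^2=|H|$.

*Step 1: states and runs.* A *state* is a point $s\in\{0,\frac12,1,\dots,L\}^d$. It determines a set $\Omega(s)$ and an image $x(s)=h\sum a_{ij}u_{ij}$ as follows.

- If $s_i$ is an integer, block $i$ is sampled on $B_i\cap S_{s_i\bmod2}$, and $a_{ij}=s_i$ for all $j$.
- Otherwise, block $i$ is sampled on $B_i\cap(S_0\cup S_1)$. The coefficient $a_{ij}$ is the even one of $s_i\pm\frac12$ if $I_{ij}$ meets $S_0$, the odd one if $I_{ij}$ meets $S_1$, and $s_i$ if $(i,j)\in H$.

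We have $\|h\sum s_iv_i\|\le L\epsilon$ and $\|x(s)-h\sum s_iv_i\|\le\epsilon/2$. Hence $x(s)+z\in\mathcal K$ whenever $z\in Z$ and $\|z\|\le\epsilon/2$. Also $Z\subset\mathcal N(A_{\Omega(s)})$ and $\Pi x(s)=h\sum s_iz_i$.

If $\Omega(s)$ is good, define
$$f(s)=\Pi\,\Psi_{\Omega(s)}\big(A_{\Omega(s)}x(s)\big),\qquad r(s)=f(s)-\Pi x(s).$$
Otherwise set $r(s)=0$. In both cases $\|r(s)\|\le\delta'$.

A *run* is a sequence of states $s^0,\dots,s^d$ in which $s^0$ has integer entries and step $k$ adds $\varepsilon_{i_k}/2$ to coordinate $i_k$. Here $\varepsilon_i=\pm1$ and $(i_1,\dots,i_d)$ is a permutation.

Along a run, the sets $\Omega(s^k)$ increase, and $x(s^k)$ has the same samples as $x(s^{k-1})$ on $\Omega(s^{k-1})$. Thus all data along the run are samples of the single image $x^*=x(s^d)$. We bound the quantity
$$X=\sum_{k=1}^d\varepsilon_{i_k}\big\langle z_{i_k},\,r(s^{k-1})-r(s^k)\big\rangle$$
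from both sides.

*Step 2: monotonicity makes $X$ large.* We claim that every run satisfies
$$X\ge\frac h2|H|\cdot\mathbf 1\{\Omega(s^0)\text{ is good}\}-\sqrt\ell\,\Big(\frac{2\delta'^2}\epsilon+\delta'\Big).\tag{5.3}$$
If no set in the run is good, then $X=0$ and the claim holds. Otherwise, let $k_0$ be the first index for which $\Omega(s^{k_0})$ is good. For $k>k_0$, apply Lemma 5.1 to $x^*$ with $\tau=\epsilon/2$, and use $\gamma$-monotonicity at $x^*+x_{\rm Det}\in\mathcal K$. This gives
$$\epsilon\|f(s^k)-f(s^{k-1})\|\le\mathrm{err}_{\Omega(s^{k-1})}(x^*)^2-\mathrm{err}_{\Omega(s^k)}(x^*)^2+\gamma\delta'^2 .$$
The errors telescope and $\gamma d\le1$, so
$$\sum_{k>k_0}\|f(s^k)-f(s^{k-1})\|\le2\delta'^2/\epsilon.$$

The terms of $X$ with $k<k_0$ vanish. The term with $k=k_0$, if present, is at least $-\sqrt\ell\,\delta'$. Each term with $k>k_0$ is at least
$$\tfrac h2\|z_{i_k}\|^2-\sqrt\ell\,\|f(s^k)-f(s^{k-1})\|.$$
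Adding these bounds proves (5.3).

*Step 3: accuracy makes $X$ small on average.* Put
$$\beta_a=\frac2{L+1}\sin^2\frac{\pi(a+1/2)}{L+1},\qquad a=-\tfrac12,\tfrac12,\dots,L+\tfrac12 .$$
These numbers sum to one and vanish at both ends. Choose a random run by drawing, independently, the final coordinates $s^d_i$ from $\beta$, uniform signs $\varepsilon_i$, and a uniform permutation. Then $s_i^0=s_i^d-\varepsilon_i/2$, and
$$\psi(t):=\mathbb E[\varepsilon_i\mid s_i^0=t]=\frac{\beta_{t+1/2}-\beta_{t-1/2}}{\beta_{t+1/2}+\beta_{t-1/2}}.$$
We have $\mathbb P(s_i^0=t)=(\beta_{t+1/2}+\beta_{t-1/2})/2$. Using $(\sqrt a+\sqrt b)^2\le2(a+b)$, we get
$$\mathbb E\,\psi(s_i^0)^2\le\sum_{t=0}^L\Big(\sqrt{\beta_{t+1/2}}-\sqrt{\beta_{t-1/2}}\Big)^2=4\sin^2\frac{\pi}{2(L+1)}\le\frac{\pi^2}{\sqrt d}.$$

The sign $\varepsilon_{i_k}$ is independent of $(i_k,s^k)$. So the part of the $k$th term of $X$ that involves $r(s^k)$ has mean zero.

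For the other part, let $J$ be the set of integer coordinates of $s^{k-1}$. It has $d-k+1$ elements and is independent of $s^0$. Given $s^{k-1}$, the index $i_k$ is uniform on $J$. Given $(s^{k-1},i_k)$, the sign $\varepsilon_{i_k}$ has mean $\psi(s^0_{i_k})$. By orthogonality of the $z_i$, the mean of the $k$th term is therefore
$$\frac1{d-k+1}\,\mathbb E\Big\langle\sum_{i\in J}\psi(s^0_i)z_i,\ r(s^{k-1})\Big\rangle\le\frac{\pi\sqrt\ell\,\delta'}{d^{1/4}\sqrt{d-k+1}}.$$
Summing over $k$ gives
$$\mathbb EX\le2\pi d^{1/4}\sqrt\ell\,\delta'.\tag{5.4}$$

*Step 4: conclusion.* Draw the run independently of $(S_0,S_1)$. We have $\Omega(s^0)=\Omega^\omega$ with $\omega=s^0\bmod2$. Since $hn=\epsilon\sqrt{d\ell}$, the inequalities (5.2)–(5.4) give
$$\frac{\epsilon\sqrt d}8\le\frac{2\delta'^2}\epsilon+\delta'+2\pi d^{1/4}\delta'.$$
Writing $\delta'=b\,d^{1/4}\epsilon$, we obtain $1/8\le2b^2+(1+2\pi)b$. This forces $b>1/60$, and the result follows. ∎

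*Proof of Theorem 4.2(ii).* Take $\ell=3$ and $d=\lfloor\min\{N/3,1/\gamma\}\rfloor\ge\lambda/6$. Let the cells be singletons, let the $Uu_{ij}$ be the corresponding canonical vectors, and let $\mathcal M=\mathcal K$. Let $S_0$ and $S_1$ consist of the first and second cell of every block, respectively. Then $|H|=n/3$, so Proposition 5.2 gives
$$\max_\omega\mathrm{err}_{\Omega^\omega}(\mathcal K)\ge d^{1/4}\epsilon/100.$$

Each $\Omega^\omega$ contains one sample from every block. Copying that sample across its block is a linear map that is exact on $V$. Its error on $\mathcal K$ is at most $\sqrt3\,\epsilon$, because
$$|w_2-w_1|^2+|w_3-w_1|^2\le3(|w_1|^2+|w_2|^2+|w_3|^2).$$
Also, the images $\pm\epsilon u_{13}$ have the same samples. Thus $\epsilon\le c_{\Omega^\omega}(\mathcal K)\le\sqrt3\,\epsilon$. Finally, $100\sqrt3\cdot6^{1/4}<300$. ∎

*Proof of the lower bound in Theorem 4.3.* Let $n$ be the least power of two with $n\ge8m$, so that $n\le N$. Let $d$ be the largest power of two with
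$$d\le\min\{n^{4\rho/(4\rho+1)},1/\gamma\}.$$
Choose subgroups $G_0\subset G_1$ of orders $d$ and $n$. As cells, take the $n$ cosets of the annihilator $G_1^\perp$. As blocks, take the $d$ cosets of $G_0^\perp$. Let $Uu_{ij}$ be the normalized indicator of $I_{ij}$.

Then $V$ and $W$ consist of the images supported on $G_0$ and $G_1$, respectively. Put $\epsilon=2^{-1/p}n^{-\rho}$. For $v+w$ as in (5.1), Hölder's inequality and $d^{\rho+1/4}\le n^\rho$ give
$$\|v+w\|_{\ell^p}^p\le(d^{\rho+1/4}\epsilon)^p+(n^\rho\epsilon)^p\le1.\tag{5.5}$$
So $\mathcal K\subset\mathcal B_p$.

The random set $\Omega$ in (4.2) meets a given cell with probability $q\le m/n\le1/8$. Independently for each cell, draw a subset with the law of $\Omega\cap I_{ij}$ conditioned on being nonempty. Put this subset into $S_0$ with probability $q$, put it into $S_1$ with probability $q$, and discard it otherwise.

Every $\Omega^\omega$ then has the law of $\Omega$, and $\mathbb E(n-|H|)=2qn\le n/4$. Hence (4.2) implies (5.2). Proposition 5.2 gives
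$$\delta\ge d^{1/4}\epsilon/100\ge c_p\,m^{-\rho}\min\{\gamma^{-1/4},m^{\rho/(4\rho+1)}\}.\qquad∎$$

### 5.3 Proofs of the upper bounds

Fix a nonempty bounded $\mathcal M$. An *observation* is a pair $\nu=(\Omega,y)$ with $y\in A_\Omega\mathcal M$. Its feasible set is
$$F_\nu=\{x\in\mathcal M:A_\Omega x=y\}.$$
Let $D_\nu$ be the diameter of $F_\nu$, and $R_\nu$ the radius of the smallest ball containing it. Then $D_\nu\le2R_\nu\le2c_\Omega(\mathcal M)$.

Write $\nu\prec\nu'$ if $\nu'$ is obtained from $\nu$ by adding at least one sample. In that case $F_{\nu'}\subset F_\nu$. A chain in this order has at most $N$ elements.

**Lemma 5.3.** *Given $\xi_\nu\in\mathbb C^N$ and $T_\nu\ge0$ for each observation, there is a method such that*
$$\mathrm{err}_\Omega(x)^2=\|\xi_\nu-x\|^2+T_\nu\qquad\text{for all }\nu=(\Omega,y),\ x\in F_\nu.$$

*Proof.* Take a unit vector $u\perp\mathcal N(A_\Omega)$. The number $a=\langle u,\xi_\nu-x\rangle$ is the same for all $x\in F_\nu$. Set $\Psi_\Omega(y)=\xi_\nu+tu$, where $t$ is a real root of $t^2+2at=T_\nu$. ∎

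The next lemma is a converse to Lemma 5.1. It says that estimates that move little can be made monotone.

**Lemma 5.4.** *Given points $\xi_\nu$, suppose that the following quantities are finite:*
$$b_\nu=\sup_{\nu'\succeq\nu}\ \sup_{x\in F_{\nu'}}\|\xi_{\nu'}-x\|,\qquad\Lambda_\nu=\sup_{\nu=\nu_0\prec\dots\prec\nu_J}\ \sum_{k=1}^J\|\xi_{\nu_k}-\xi_{\nu_{k-1}}\|.$$
*Then there is a monotone method with $\mathrm{err}_\Omega(x)^2\le2b_\nu^2+2D_\nu\Lambda_\nu$ for all $\nu=(\Omega,y)$ and $x\in F_\nu$.*

*Proof.* Define
$$T_\nu=\sup_{\nu=\nu_0\prec\dots\prec\nu_J}\ \sum_{k=1}^J\ \sup_{x\in F_{\nu_k}}\big(\|\xi_{\nu_k}-x\|^2-\|\xi_{\nu_{k-1}}-x\|^2\big).$$
We allow $J=0$, so $T_\nu\ge0$.

Given a chain, fix $x^*\in F_{\nu_J}$. Replacing $x$ by $x^*$ in the $k$th bracket changes it by at most $2D_\nu\|\xi_{\nu_k}-\xi_{\nu_{k-1}}\|$. The resulting sum telescopes. Hence $T_\nu\le b_\nu^2+2D_\nu\Lambda_\nu$.

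If $\nu\prec\nu'$ and $x\in F_{\nu'}$, then prefixing $\nu$ to the chains that start at $\nu'$ gives
$$T_\nu\ge\|\xi_{\nu'}-x\|^2-\|\xi_\nu-x\|^2+T_{\nu'}.$$
So the method of Lemma 5.3 is monotone and satisfies the stated bound. ∎

*Proof of Theorem 4.2(i).* Let $\xi_\nu$ be the centre of the smallest ball containing $F_\nu$. Let $\nu\prec\nu'$ and $\Delta=\|\xi_{\nu'}-\xi_\nu\|$.

The function $\xi\mapsto\sup_{x\in F_{\nu'}}\|\xi-x\|^2$ is $\|\xi\|^2$ plus a convex function. It attains its minimum $R_{\nu'}^2$ at $\xi_{\nu'}$, and its value at $\xi_\nu$ is at most $R_\nu^2$. Strong convexity gives
$$\Delta^2\le R_\nu^2-R_{\nu'}^2 .\tag{5.6}$$
By Cauchy–Schwarz, $\Lambda_\nu\le\sqrt N R_\nu$. Also $b_\nu\le R_\nu$. Lemma 5.4 gives a monotone method with squared error at most $6\sqrt NR_\nu^2$. This settles the case $\lambda=N$.

If $\lambda=1/\gamma$, use Lemma 5.3 with $T_\nu=\gamma^{-1/2}R_\nu^2$. The squared error is at most $2\gamma^{-1/2}R_\nu^2$. By (5.6), passing from $\nu$ to $\nu'$ increases the squared error of $x\in F_{\nu'}$ by at most
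$$2R_{\nu'}\Delta-\gamma^{-1/2}\Delta^2\le\gamma^{1/2}R_{\nu'}^2\le\gamma T_\nu\le\gamma\,\mathrm{err}_\Omega(x)^2.\qquad∎$$

For compressible images we need estimates that move less. Let $g$ be a standard Gaussian vector in $\mathbb C^N=\mathbb R^{2N}$. For a nonempty bounded set $K$, let $h_K(g)=\sup_{x\in K}\langle g,x\rangle$. The *Steiner point* of $K$ is
$$\mathrm{st}(K)=\mathbb E[h_K(g)\,g]=\mathbb E\,\nabla h_K(g).$$
The second expression follows by Gaussian integration by parts. It shows that $\mathrm{st}(K)$ lies in the closed convex hull of $K$.

**Lemma 5.5** (after [3]). *Let $K_0\supset\dots\supset K_J$, with $J\le N$, be nonempty sets of $d$-sparse vectors, and let $\mathrm{diam}\,K_0\le D$. Then*
$$\sum_{k=1}^J\|\mathrm{st}(K_{k-1})-\mathrm{st}(K_k)\|\le CD\sqrt d\,\log N.$$

*Proof.* For suitable unit vectors $\theta_k$, the sum equals
$$\sum_k\mathbb E\big[\langle\theta_k,g\rangle(h_{K_{k-1}}-h_{K_k})(g)\big].$$
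The differences of support functions are nonnegative, and their total is
$$(h_{K_0}-h_{K_J})(g)\le\sup_{x,x'\in K_0}\langle g,x-x'\rangle\le\sqrt{2d}\,D\max_j|g_j|.$$
So the sum is at most $\sqrt{2d}\,D\,\mathbb E[\max_k|\langle\theta_k,g\rangle|\cdot\max_j|g_j|]$. Both maxima have second moment at most $C\log N$, and Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 4.4(i).* Let $\eta_d$ be entrywise soft thresholding at level $d^{-1/p}$. This map is $1$-Lipschitz. For $x\in\mathcal B_p$, the vector $\eta_d(x)$ is $d$-sparse, $\eta_1(x)=0$, and
$$\|x-\eta_d(x)\|^2=\sum_j\min\{|x_j|,d^{-1/p}\}^2\le d^{-(2-p)/p}=d^{-2\rho}.$$

Put $t_\nu=D_\nu\sqrt{\log N}$. If $t_\nu>0$, let $d_\nu$ be the largest $d\in\{1,2,4,\dots\}$ with $d^{\rho+1/4}t_\nu\le1$, or $d_\nu=1$ if there is none. Set
$$\xi_\nu=\mathrm{st}\big(\eta_{d_\nu}(F_\nu)\big).$$
If $t_\nu=0$, let $d_\nu=\infty$ and let $\xi_\nu$ be the unique point of $F_\nu$.

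In all cases $D_\nu\le2d_\nu^{-\rho}$. Hence
$$\|\xi_\nu-x\|\le D_\nu+d_\nu^{-\rho}\le3d_\nu^{-\rho}\qquad\text{for }x\in F_\nu.$$
Since $d_\nu$ is nondecreasing along chains, $b_\nu\le3d_\nu^{-\rho}$.

Split a chain starting at $\nu$ into phases on which this parameter has a constant value $d$.

- If $d=1$ or $d=\infty$, the estimate does not move during the phase.
- In any other phase, the feasible sets have diameter at most $d^{-\rho-1/4}/\sqrt{\log N}$. By Lemma 5.5, the estimate moves by at most $Cd^{1/4-\rho}\sqrt{\log N}$.
- The step that leaves a phase has length at most $6d^{-\rho}$, since both estimates are within $3d^{-\rho}$ of a common image.

As $\rho\ge1/2$, these bounds form a convergent geometric series. Thus $\Lambda_\nu\le Cd_\nu^{1/4-\rho}\sqrt{\log N}$.

By the choice of $d_\nu$, we have $d_\nu^{-1}\le2t_\nu^{4/(4\rho+1)}$. Lemma 5.4 therefore gives a monotone method with
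$$\mathrm{err}_\Omega(x)^2\le C\big(d_\nu^{-2\rho}+t_\nu d_\nu^{1/4-\rho}\big)\le C_p\,t_\nu^{8\rho/(4\rho+1)}.$$
Finally, $t_\nu\le2c_\Omega(\mathcal M)\sqrt{\log N}$. ∎

*Proof of the upper bound in Theorem 4.3.* We claim that, with probability at least $1/2$,
$$\Omega\ne\emptyset\qquad\text{and}\qquad c_\Omega(\mathcal B_p)\le C_p\,m^{-\rho}(\log N)^{4\rho}.$$
For $m\le C\log^4N$, this follows from $c_\Omega(\mathcal B_p)\le1$ and $\mathbb P(\Omega=\emptyset)\le1/e$.

For larger $m$, Chebyshev's inequality gives $|\Omega|\ge m/2$ with probability at least $3/4$. Given such a size, we can generate $\Omega$ by making $\lfloor m/2\rfloor$ independent uniform draws and completing the set at random. The claim then follows from (3.1).

Now insert this bound into Theorems 4.2(i) and 4.4(i), and take the better of the two methods. ∎

### 5.4 Proof of Theorem 4.4(ii)

We may assume $\delta>0$. Work in the coordinates $z=Ux$, so that $A_\Omega=P_\Omega$. Let $\Pi_\Omega$ project onto the coordinates outside $\Omega$. Call $\Omega$ *good* if its worst-case error is at most $\delta$. Supersets of good patterns are good.

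Put $d=\lfloor N^{4\rho/(4\rho+1)}\rfloor$, $\epsilon=2^{-1/p}N^{-\rho}$ and $R=d^{1/4}\epsilon$. Let $Q$ project onto the span $V$ of the first $d$ columns of $U$. Then $Q_{jj}\le\mu^2d/N$ and $\sum_jQ_{jj}=d$. Let $\mathcal V$ be the ball of radius $R$ about zero in $V$. As in (5.5), the model class contains all points within $\epsilon$ of $\mathcal V$.

*Step 1: revisions.* Let $[z]$ denote entrywise rounding to a grid so fine that $\|[z]-z\|\le\min\{\delta,\epsilon/4\}$. The function $f_\Omega(z)=\Psi_\Omega(P_\Omega[z])$ is measurable and locally bounded, and depends only on $P_\Omega z$. If $\Omega$ is good and $z$ is within $\epsilon/4$ of $\mathcal V$, then $\|f_\Omega(z)-z\|\le2\delta$.

For $j\in\Omega$, define
$$\Delta_{\Omega,j}(z)=\begin{cases}\|\Pi_\Omega(f_\Omega(z)-f_{\Omega\setminus\{j\}}(z))\|&\text{if }\Omega\setminus\{j\}\text{ is good},\\ 2\delta&\text{if }\Omega\text{ is good and }\Omega\setminus\{j\}\text{ is not},\\ 0&\text{otherwise.}\end{cases}$$
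Take any ordering $j_1,\dots,j_N$ of the indices, and let $\Omega_k=\{j_1,\dots,j_k\}$. Apply Lemma 5.1 to $[z]$ with $\tau=\epsilon/2$, and telescope. For $z$ within $\epsilon/4$ of $\mathcal V$, this gives
$$\sum_k\Delta_{\Omega_k,j_k}(z)\le\delta^2/\epsilon+2\delta.\tag{5.7}$$

*Step 2: smoothing.* Put $a=\epsilon/4$ and $\kappa=a/\sqrt{8N}$. On $\mathbb R^{2N}$, let $\varphi$ be the probability density proportional to
$$e^{-\|w\|_{\ell^1}/\kappa}\,(1-\|w\|^2/a^2)_+.$$
Under the Laplace density given by the first factor, $\|w\|^2$ has mean $a^2/2$. So the second factor has mean at least $1/2$. It follows that
$$\int\|\nabla\varphi\|_{\ell^\infty}\le\frac1\kappa+\frac4a\le\frac{C\sqrt N}\epsilon.\tag{5.8}$$

For good $\Omega$, consider the $C^1$ map
$$\Phi(v)=\int\Pi_\Omega\big(f_\Omega(v+w)-v-w\big)\varphi(w)\,dw.$$
It satisfies $\|\Phi\|\le2\delta$ on $\mathcal V$.

Let $e$ be the real or imaginary unit vector of coordinate $j$. If $j\notin\Omega$, then $\partial_e\Phi=-e$. If $j\in\Omega$ and $v\in\mathcal V$, then
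$$\|\partial_e\Phi(v)\|\le\int\Delta_{\Omega,j}(v+w)\,\|\nabla\varphi(w)\|_{\ell^\infty}\,dw.$$
To see this, move the derivative onto $\varphi$. If $\Omega\setminus\{j\}$ is good, also subtract $\Pi_\Omega(f_{\Omega\setminus\{j\}}(z)-z)$ from the function being smoothed. This is allowed because it does not depend on $z_j$.

The divergence of $Q\Phi$ within $V$ is $\sum_e\langle Qe,\partial_e\Phi\rangle$. Since $V$ has real dimension $2d$, the divergence theorem bounds its average over $\mathcal V$ by $4d\delta/R$ in absolute value. Therefore, with $v$ uniform on $\mathcal V$,
$$\sum_{j\notin\Omega}Q_{jj}\le\frac{2d\delta}R+\mu\sqrt{\frac dN}\ \mathbb E_v\!\int\sum_{j\in\Omega}\Delta_{\Omega,j}(v+w)\,\|\nabla\varphi(w)\|_{\ell^\infty}\,dw.\tag{5.9}$$

*Step 3: averaging.* Take the ordering uniformly at random, and let $m=\lfloor N/8\rfloor$. For $m<k\le2m$,
$$\mathbb E\Big[\mathbf 1\{\Omega_k\text{ is good}\}\sum_{j\notin\Omega_k}Q_{jj}\Big]\ge\frac d2-\frac{dk}N\ge\frac d4 .$$
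By symmetry, $\mathbb E\sum_{j\in\Omega_k}\Delta_{\Omega_k,j}=k\,\mathbb E\Delta_{\Omega_k,j_k}$.

Average (5.9) over the ordering and over these $k$, and use (5.7) and (5.8). We obtain
$$\frac d4\le\frac{2d\delta}R+C\mu\sqrt d\,\Big(\frac{\delta^2}{\epsilon^2}+\frac\delta\epsilon\Big).$$
With $\delta=bR$, this gives $1/4\le2b+C\mu(b^2+b)$. Hence $\delta\ge c_\mu d^{1/4}\epsilon\ge c_{p,\mu}N^{-4\rho^2/(4\rho+1)}$. ∎

## 6 Conclusions and prospects

Deterioration under additional samples is in part intrinsic to the inverse problem. An accurate method must revise the unmeasured part of its estimate as data arrive, and each revision is wrong for some detail in the kernel. Training on more patterns cannot change this, and sparse regularization is subject to it too. Methods that follow a fixed or recorded acquisition order avoid it.

Our results have three limitations.

- They concern worst-case images, noiseless data and the Euclidean norm. They do not say how often extra samples hurt in practice.
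- The methods in §5.3 serve to show that the lower bounds are sharp. They add error on purpose, and we make no claim that they can be computed efficiently.
- The logarithmic factors in Theorems 4.3 and 4.4 are not determined.
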